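\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\HH}{{\mathbf H}_2}
\newcommand{\X}{{\mathcal X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\medskip\noindent STEP #1: {\sl #2}\par\smallskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}

\begin{document}
\title[Invariance with respect to randomness]{Invariance with respect to randomness: How many commutation relations are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a bounded time-invariant operator on square summable signals with values in one Hilbert space ${\mathcal H}_k$ of the Kondratiev scale. Alpay and Levanony showed that it is a Wick convolution if it commutes with Wick multiplication by each of the infinitely many independent noise variables. We find how far this hypothesis can be reduced. It is enough to commute with one explicit system having two Gaussian coefficients, or with Wick multiplication by two explicit Gaussian variables, or with Wick multiplication by one suitably chosen variable of chaos order two. One variable of chaos order one is never enough, and for operators from index $k$ to index $k+1$ no finite number of relations is enough. We also show that on the Hardy space of the polydisk, in any dimension, the commutant of two suitable linear forms, or of one suitable quadratic polynomial, consists of multiplication operators only.
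\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The subject of this paper is the hypothesis which singles out, among bounded linear maps on random signals, those given by a transfer function. For scalar nonrandom signals one relation does this: a bounded operator on $\ell_2({\mathbb N}_0)$ which commutes with the delay is a convolution. For vector-valued signals the same relation only gives a convolution with operator coefficients, and more has to be assumed if these coefficients are to have a prescribed form.

This is the situation in the theory of linear stochastic systems introduced by Alpay and Levanony \cite{AL} and continued in \cite{ALP}, \cite{AS}. There the signals belong to
\[
\X_k=\ell_2({\mathbb N}_0)\otimes{\mathcal H}_k\cong\HH(\D)\otimes{\mathcal H}_k,
\]
where ${\mathcal H}_k$, $k\in{\mathbb N}$, is one of the Hilbert spaces whose union is the Kondratiev space. It is built on independent standard Gaussian variables $\xi_1,\xi_2,\ldots$; see Section \ref{sec2}. By a {\sl Wick system} we mean a bounded operator on $\X_k$ of the form
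\begin{equation}\label{wick}
y_n=\sum_{m=0}^n h_{n-m}\lozenge u_m,\qquad n\in{\mathbb N}_0,
\end{equation}
where $\lozenge$ is the Wick product. Write $M_\zeta$ for the delay and $M_{z_j}$ for Wick multiplication by $\xi_j$. We recall the following result, from which the description of dissipative systems by a positive kernel is obtained in \cite{AL}.

\begin{Tm}[{\cite[Theorem 5.1]{AL}}]\label{old}
A bounded operator $T$ on $\X_k$ is a Wick system if and only if
\begin{align}
TM_\zeta&=M_\zeta T,\label{time}\\
TM_{z_j}&=M_{z_j}T,\qquad j=1,2,\ldots\label{rand}
\end{align}
\end{Tm}

In \cite{AL} the theorem is stated for contractions, which is a matter of scaling, and \eqref{rand} is called invariance with respect to randomness. None of the relations \eqref{rand} can be omitted. Since the $\xi_j$ are independent, one might expect that any substitute for \eqref{rand} needs infinitely many relations as well. We show that this is not so.

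\begin{Dn}
A family of Wick systems is a {\rm test} on $\X_k$ if every bounded operator on $\X_k$ which satisfies \eqref{time} and commutes with each member of the family is a Wick system.
\end{Dn}

\begin{Tm}\label{gauss}
Let $(a_j)$ be a sequence of nonzero real numbers with $\sup_j j^m|a_j|<\infty$ for every $m$, and let $(t_j)$ be a strictly monotone sequence in $(0,1)$. Set
\[
g_0=\sum_{j=1}^\infty t_ja_j\xi_j,\qquad g_1=\sum_{j=1}^\infty a_j\xi_j .
\]
The following holds on $\X_k$ for every $k\in{\mathbb N}$.\\
$(a)$ The single system $y_n=g_1\lozenge u_{n-1}-g_0\lozenge u_n$ (with $u_{-1}=0$) is a test.\\
$(b)$ The two systems $y_n=g_0\lozenge u_n$ and $y_n=g_1\lozenge u_n$ form a test.\\
$(c)$ No single Wick system $y_n=(c_0+\sum_{j\ge1}c_j\xi_j)\lozenge u_n$ is a test.
\end{Tm}

For instance, \eqref{rand} may be replaced by commutation with Wick multiplication by $\sum 2^{-j}\xi_j$ and by $\sum 4^{-j}\xi_j$. Chaos order two allows a further reduction, in which even time-invariance is a conclusion.

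\begin{Tm}\label{quad}
There is a dense $G_\delta$ set of real sequences $a\in\ell_1$ for which $g=\sum_j a_j(\xi_j+2)^2$ has the following property. For every $k\in{\mathbb N}$, every bounded operator on $\X_k$ which commutes with the system
\[
y_n=u_{n-1}+g\lozenge u_n
\]
is a Wick system. In particular, the single system $y_n=g\lozenge u_n$ is a test.
\end{Tm}

Say that \eqref{wick} has length at most $L$ if $h_n=0$ for $n\ge L$, and order at most $d$ if all the $h_n$ have chaos order at most $d$. The two theorems settle the question in terms of these parameters: {\sl for $m,L,d\ge1$, a test made of at most $m$ systems of length at most $L$ and order at most $d$ exists if and only if $(m,L,d)\ne(1,1,1)$.} It is essential that the operator act within one space $\X_k$. If it may map $\X_k$ into $\X_{k+1}$, then no finite family will do; see Proposition \ref{loss}.

With finitely many noise variables we obtain exact criteria. Call $\psi$ {\sl strongly convex} if it is analytic near $\overline{\D}$ and
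\[
\psi'(w)\neq0,\qquad \re\Big(1+\frac{w\psi''(w)}{\psi'(w)}\Big)>0,\qquad w\in\overline{\D}.
\]
Such a function maps $\D$ conformally onto a convex domain whose boundary has positive curvature \cite[\S2.5]{Du}. Two plane domains are {\sl homothetic} if one is the image of the other under a map $x\mapsto cx+c'$ with $c>0$ and $c'\in{\mathbb C}$.

\begin{Tm}\label{finite}
Let $n\in{\mathbb N}$.\\
$(a)$ Let $L_0,\ldots,L_n$ be bounded and analytic in $\D$. The commutant of the pair $\zeta$, $L_0(\zeta)+\sum_{j=1}^nL_j(\zeta)w_j$ on $\HH(\D)\otimes\HH(\T^n)$ consists of multiplication operators if and only if none of $L_1,\ldots,L_n$ vanishes identically and no two of them are proportional.\\
$(b)$ The commutant on $\HH(\T^n)$ of the linear forms $\sum_jb_{ij}w_j$, $i=0,\ldots,m$, consists of multiplication operators if and only if the columns of $(b_{ij})$ are nonzero and no two of them are proportional.\\
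$(c)$ Let $\psi_1,\ldots,\psi_n$ be strongly convex. The commutant of $\sum_j\psi_j(w_j)$ on $\HH(\T^n)$ consists of multiplication operators if and only if no two of the domains $\psi_j(\D)$ are homothetic.
\end{Tm}

Thus the pair $\sum w_j$, $\sum jw_j$ has the same commutant as the $n$ coordinates. So does the single polynomial $\sum_j\big(w_j+w_j^2/(4+j)\big)$; see Remark \ref{example}.

We now place these results within operator theory. In one variable, commutants of analytic Toeplitz operators were studied by Deddens and Wong \cite{DW}, Thomson \cite{Th} and Cowen \cite{Co}. Operators with a commutative commutant are called totally Abelian; see \cite{DGH}. The starting point of that theory is that the adjoint of a commuting operator preserves the span of the reproducing kernels over a fiber of the symbol, and the fibers are discrete. In several variables the closest works known to us concern Bergman spaces. Tikaradze \cite{Ti} and Huang and Zheng \cite{HZ} treat $n$ independent symbols in $n$ variables, so that generic fibers are again discrete. Dan and Huang \cite{DH} treat certain single polynomials on the bidisk, and describe the operators which commute with the multiplication operator and with its adjoint.

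In our theorems no relation with an adjoint is assumed. Moreover, when there are fewer symbols than variables, the fibers have positive dimension and the symbols are far from generating the multiplier algebra; see \cite{KMV} for obstructions of this kind. To our knowledge, it was not known that such polynomial symbols can have only multiplication operators in their commutant.

Our method works at the boundary. An operator which commutes with $\phi$ is bounded for the weights $|e^{N\phi}|^2$, uniformly in $N$, and so it respects orders of vanishing at the point where $\re\phi$ peaks. We continue this information analytically to points at which one coordinate is larger than all the others. There, certain bounded sequences turn out to be polynomials, and hence constants. This last device is modeled on the proof of H. Cartan's uniqueness theorem \cite[Theorem 2.1.1]{Ru}. The counterexample for Theorem \ref{gauss}$(c)$ is a weighted composition operator, a form familiar from the one variable theory.

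The paper is organized as follows. Section \ref{sec2} transfers the problem to the polydisk. Section \ref{sec3} contains the counterexamples, and Section \ref{sec4} the Gaussian tests, in discrete and in continuous time. Theorems \ref{finite} and \ref{quad} are proved in Sections \ref{sec5} and \ref{sec6}. The last section deals with a loss of index. Throughout, ``commutes with $\phi$'' means ``commutes with the operator of multiplication by $\phi$''. The letters $C,c$ in estimates are positive constants which do not depend on the large parameter $N$.

\section{The white noise setting and the polydisk}\label{sec2}

We follow \cite{HOUZ} and \cite{AL}. Let $\alpha$ range over the finitely supported sequences of nonnegative integers, and let $H_\alpha$ be the product of the monic Hermite polynomials of degree $\alpha_j$ in $\xi_j$. The space ${\mathcal H}_k$ consists of the series $u=\sum c_\alpha H_\alpha$ with
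\[
\|u\|_k^2=\sum_\alpha|c_\alpha|^2\prod_j(2j)^{-k\alpha_j}<\infty .
\]
The series has chaos order at most $d$ if $c_\alpha=0$ for $|\alpha|>d$. The Wick product is given by $H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$, and the Hermite transform $H_\alpha\mapsto z^\alpha$ turns it into the product of power series.

For $n\in{\mathbb N}\cup\{\infty\}$ let $dm$ be the normalized Haar measure of $\T^n$, and let $\HH(\T^n)$ be the closed span of the monomials $w^\alpha$ in ${\mathbf L}_2(dm)$. For finite $n$ we regard its elements as analytic functions in $\D^n$. The Hermite transform, followed by the substitution
\begin{equation}\label{scale}
z_j=r_jw_j,\qquad r_j=(2j)^{-k/2},
\end{equation}
is a unitary map of ${\mathcal H}_k$ onto $\HH(\T^\infty)$. Wick systems become the operators of multiplication by bounded elements of the Hardy space in the variables $\zeta,w_1,w_2,\ldots$; see \cite[Theorem 3.1]{HLS} for the description of the multipliers. A bounded operator which satisfies \eqref{time} is multiplication by a bounded analytic function $S(\zeta)$ whose values are operators on $\HH(\T^\infty)$; see the proof of \cite[Theorem 5.1]{AL}.

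We shall use three elementary observations.

\medskip\noindent{\sl Exponential weights.} If $X$ commutes with a bounded multiplier $\phi$, then it commutes with $e^{\lambda\phi}$ for all $\lambda\in{\mathbb C}$. Hence
\begin{equation}\label{weight}
\int|Xf|^2|e^{\lambda\phi}|^2dm\le\|X\|^2\int|f|^2|e^{\lambda\phi}|^2dm .
\end{equation}

\medskip\noindent{\sl Homogeneous parts.} Let $U_\theta f(w)=f(e^{i\theta}w)$, and for $d\in{\mathbb Z}$ put
\[
X_d=\frac1{2\pi}\int_0^{2\pi}e^{-id\theta}U_\theta XU_\theta^{-1}d\theta,
\]
the integral being taken in the strong sense. Then $\|X_d\|\le\|X\|$, and $X_d$ {\sl has degree $d$}: it maps homogeneous elements of degree $s$ to homogeneous elements of degree $s+d$. If $X$ commutes with a linear form, so does $X_d$. If every $X_d$ commutes with $w_j$, so does $X$, as one sees on matrix entries. If $X$ depends analytically on a parameter, so does $X_d$.

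\medskip\noindent{\sl Blocks.} Divide the variables into two groups. An operator is then a matrix, indexed by the monomials in the second group, of blocks acting on the Hardy space of the first group. It commutes with a function of the first group if and only if each block does.

\section{Systems which are not tests}\label{sec3}

\begin{La}\label{counter}
Let $\phi$ be either a linear form in $w_1,w_2$, or a sum $\psi_1(w_1)+\psi_2(w_2)$ of strongly convex functions with homothetic ranges. Then some bounded operator on $\HH(\T^2)$ commutes with $\phi$ and does not commute with both coordinates.
\end{La}

\pf{Proof} If $\phi$ does not depend on $w_1$, take $Xf=f(0,w_2)$, and argue similarly for $w_2$. A linear form which depends on both variables belongs to the second case. In that case $\psi_2\circ B=c\psi_1+c'$, where $c>0$ and $B$ is an automorphism of $\D$. Composition with $B$ in the second variable is bounded and invertible. After conjugating by it, and after an affine change of $\phi$, we may assume that
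\[
\phi=\lambda\psi(w_1)+(1-\lambda)\psi(w_2),\qquad 0<\lambda<1 .
\]
By convexity $\sigma=\psi^{-1}\circ\phi$ maps $\D^2$ into $\D$. Define
\[
(Xf)(w)=(w_1-w_2)^2f(\sigma(w),\sigma(w)).
\]

Since the boundary of $\psi(\D)$ has positive curvature, there is an $R$ such that each boundary point lies on a circle of radius $R$ which encloses $\psi(\D)$. If $o$ is the center of such a circle, then
\begin{align*}
|\phi-o|^2&=\lambda|\psi(w_1)-o|^2+(1-\lambda)|\psi(w_2)-o|^2-\lambda(1-\lambda)|\psi(w_1)-\psi(w_2)|^2\\
&\le R^2-\lambda(1-\lambda)|\psi(w_1)-\psi(w_2)|^2 .
\end{align*}
So the distance from $\phi(w)$ to the boundary of $\psi(\D)$ is at least $c|\psi(w_1)-\psi(w_2)|^2$. As $\psi$ is bi-Lipschitz, $1-|\sigma(w)|\ge c|w_1-w_2|^2$. Together with $|f(\sigma,\sigma)|\le\|f\|/(1-|\sigma|^2)$ this gives $\sup|Xf|\le C\|f\|$, and so $X$ is bounded.

It commutes with $\phi$ because $\phi(\sigma(w),\sigma(w))=\phi(w)$. It does not commute with $w_1-w_2$, because $X(w_1-w_2)=0$ and $X1\ne0$. \qed

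\pf{Proof of Theorem \ref{gauss}$(c)$ and of necessity in Theorem \ref{finite}} In Theorem \ref{gauss}$(c)$ the symbol is a linear form in $w_1,w_2$ plus a function of the other variables. The operator of the lemma, tensored with the identity in $\zeta,w_3,w_4,\ldots$, commutes with this symbol and with $M_\zeta$, and is not a Wick system. The same construction applies in Theorem \ref{finite} when two coefficients or columns are proportional, or when two ranges are homothetic. If a coefficient or a column is zero, use the operator which sets the corresponding variable equal to $0$. \qed

\section{Gaussian tests}\label{sec4}

The positive parts of Theorem \ref{gauss} follow from a local statement about one noise variable.

\begin{Pn}\label{local}
Let $(b_j)$ and $(t_j)$ be bounded complex sequences such that
\[
b_1\ne0,\qquad \inf_{j\ge2}|t_j-t_1|>0,\qquad \sum_j|b_j|^\epsilon<\infty\quad\text{for all }\epsilon>0 .
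\]
Let $S$ be analytic near $t_1$, with values in the bounded operators on $\HH(\T^\infty)$, and assume that $S(\zeta)$ commutes with $\sum_jb_j(\zeta-t_j)w_j$ for each $\zeta$. Then $S(\zeta)$ commutes with $w_1$ for all $\zeta$ near $t_1$.
\end{Pn}

\pf{Proof} We proceed in five steps.

\step{1}{Normalization.}
Put $\zeta=t_1+\delta x$ with $\delta>0$ small, and rotate each variable $w_j$. We may then assume that $S(x)$ is analytic for $|x|<2$ and commutes with
\[
\phi_x=p_1xw_1+\sum_{j\ge2}p_j(1+\eta_jx)w_j,
\]
where $p_1>0$, $p_j\ge0$, $\sum p_j^\epsilon<\infty$ for all $\epsilon>0$, and $\eta_j=\delta/(t_1-t_j)$ satisfies $|\eta_j|\le1/4$. By Section \ref{sec2} we may also assume that $S(x)$ has a fixed degree $d$.

Fix multi-indices $\alpha,\beta$ with $\alpha_1=\beta_1=0$, and put $\kappa=|\alpha|+d-|\beta|$. For $s\in{\mathbb N}_0$ define
\[
c_x(s)=\big\langle S(x)(w_1^sw^\alpha),\,w_1^{s+\kappa}w^\beta\big\rangle,
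\]
with $c_x(s)=0$ if $s+\kappa<0$. As $\alpha,\beta,s$ vary, these are all the matrix entries of $S(x)$ which can be nonzero, and $|c_x(s)|\le\|S(x)\|$. The commutator $S(x)w_1-w_1S(x)$ has degree $d+1$, and the sequence attached to it in the same way is
\[
\Delta c_x(s)=c_x(s+1)-c_x(s).
\]
We therefore have to show that $c_x(s)$ does not depend on $s$. Steps 2 to 4 do this for $x=0$.

\step{2}{An analytic family of functionals of slow growth.}
Let
\[
\Omega=\{v:\ |v|<1,\ |\operatorname{Im}v|<\tfrac12\},\qquad E=\{e^{i\theta}:\ |\theta|\le\pi/6\}\subset\partial\Omega .
\]
For $v\in\overline\Omega$ and $j\ge2$ put
\[
x=\frac{v^2}{1+v^2},\qquad \tilde x=\frac1{1+v^2},\qquad A_j=\sqrt{1+\eta_jx},\qquad \tilde A_j=\sqrt{1+\overline{\eta_j}\,\tilde x}.
\]
Since $\re(1+v^2)\ge3/4$, we have $|x|,|\tilde x|\le4/3$. The numbers under the root signs thus lie within $1/3$ of $1$, and we take principal roots. In particular $|\arg(A_j\tilde A_j)|\le\pi/4$. For $v=e^{i\theta}\in E$ we have $x=v/(2\cos\theta)$, $\tilde x=\overline x$ and $\tilde A_j=\overline{A_j}$.

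Let $I_s$ be the modified Bessel function, and put $R_s=I_s/I_0$. The zeros of $I_0$ are purely imaginary, and $I_s(y)=e^y(2\pi y)^{-1/2}(1+O(1/|y|))$ as $y\to\infty$ with $|\arg y|\le\pi/4$; see \cite[\S15.25 and \S7.23]{Wa}. Also $I_0(0)=1$, and $I_s(0)=0$ for $s\ge1$. In that sector we therefore have
\begin{equation}\label{bessel}
R_s(y)=1+O(1/|y|)\ \text{ as }y\to\infty,\qquad |R_s(y)|\le C_s\min(1,|y|)\ \text{ for }s\ge1 .
\end{equation}
For $N\ge1$ and for monomials not involving $w_1$, define
\[
\Lambda_{N,v}(w^\gamma)=\prod_{j\ge2}(\tilde A_j/A_j)^{\gamma_j}R_{\gamma_j}(2Np_jA_j\tilde A_j).
\]
Fix $K\in{\mathbb N}$. A multi-index with $|\gamma|\le K$ has at most $K$ nonzero entries, and so \eqref{bessel} gives
\[
\sum_{|\gamma|\le K}\ \sup_{v\in\overline\Omega}|\Lambda_{N,v}(w^\gamma)|^2\le\Big(1+C\sum_j\min(1,Np_j)^2\Big)^K .
\]
Now $\min(1,Np_j)^2\le N^\epsilon p_j^\epsilon$ for $0<\epsilon\le2$. Hence $\Lambda_{N,v}$ extends to a bounded functional on the elements of $\HH(\T^\infty)$ of degree at most $K$ which do not involve $w_1$. As a function of $v$ it is analytic in $\Omega$ and norm continuous on $\overline\Omega$, and
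\begin{equation}\label{slow}
\sup_{v\in\overline\Omega}\|\Lambda_{N,v}\|=O(N^\epsilon)\qquad\text{for every }\epsilon>0 .
\end{equation}

For $v\in E$ let $\mu$ be the probability measure proportional to $|e^{N\phi_x}|^2dm$. It is a product measure with a bounded density. For $\lambda\ne0$ one has
\[
\int_\T w^s|e^{\lambda w}|^2dm=(\overline\lambda/|\lambda|)^sI_s(2|\lambda|).
\]
Consequently, for $G$ of degree at most $K$ and not involving $w_1$,
\begin{equation}\label{moment}
\int w_1^sG\,d\mu=v^{-s}R_s(2Np_1|x|)\,\Lambda_{N,v}(G),\qquad v\in E .
\end{equation}

\step{3}{Fix an integer $q>2|\beta|$. For $v\in E$ let $f=(w_1-v^{-1})^qw^\alpha$ and $F=S(x)f$. Then, uniformly on $E$,}
\begin{equation}\label{small}
\int\partial^\beta F\,d\mu=O(N^{-1/2}).
\end{equation}

Here $F$ has bounded degree, so that $\partial^\beta F\in\HH(\T^\infty)$. Write $w_1=v^{-1}e^{it}$ with $|t|\le\pi$. Under $\mu$ the density of $t$ is proportional to $\exp(2Np_1|x|\cos t)$, and $|x|\ge1/2$. Thus $\|f\|_{{\mathbf L}_2(\mu)}\le CN^{-q/2}$, and by \eqref{weight} also $\|F\|_{{\mathbf L}_2(\mu)}\le CN^{-q/2}$.

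On the torus $\partial/\partial w_j=-iw_j^{-1}\partial/\partial\theta_j$, where $w_j=e^{i\theta_j}$. Integrate by parts $|\beta|$ times. The angular derivatives of order at most $|\beta|$ of the density of $\mu$ are bounded by $CN^{|\beta|}$ times the density. Hence the integral in \eqref{small} is at most $CN^{|\beta|}\int|F|d\mu\le CN^{|\beta|-q/2}$ in modulus.

\step{4}{The operator $S(0)$ commutes with $w_1$.}
The element $\partial^\beta S(x)(w_1^sw^\alpha)$ is homogeneous of degree $s+\kappa$. Write
\[
\partial^\beta S(x)(w_1^sw^\alpha)=\sum_{l=0}^{s+\kappa}w_1^{s+\kappa-l}G_{s,l}(x),
\]
the sum being empty if $s+\kappa<0$. Here $G_{s,l}(x)\in\HH(\T^\infty)$ is homogeneous of degree $l$, does not involve $w_1$, and is analytic in $x$. Note that $G_{s,0}(x)=\beta!\,c_x(s)$. Take $K\ge q+\kappa$ in Step 2 and put
\[
\Psi_N(v)=\sum_{s=0}^q(-1)^{q-s}\binom qs\sum_{l=0}^{s+\kappa}v^l\,\Lambda_{N,v}\big(G_{s,l}(x)\big),\qquad x=\frac{v^2}{1+v^2}.
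\]
This function is analytic in $\Omega$ and continuous on $\overline\Omega$, where it is $O(N^\epsilon)$ by \eqref{slow}. Its value at the origin does not depend on $N$:
\[
\Psi_N(0)=\beta!\,(\Delta^qc_0)(0).
\]
For $v\in E$, expand $f$ by the binomial formula and use \eqref{moment}, \eqref{bessel} and \eqref{slow}. This gives
\[
v^{q+\kappa}\int\partial^\beta F\,d\mu=\Psi_N(v)+O(N^{\epsilon-1}).
\]
By Step 3, $\Psi_N=O(N^{-1/2})$ on $E$. Let $\omega>0$ be the harmonic measure of $E$ in $\Omega$ at the origin. The two-constants theorem \cite[Theorem 4.3.7]{Ra} yields
\[
|\Psi_N(0)|\le\big(\sup_E|\Psi_N|\big)^\omega\big(\sup_{\Omega}|\Psi_N|\big)^{1-\omega}=O(N^{\epsilon-\omega/2}).
\]
Choose $\epsilon<\omega/2$ and let $N\to\infty$. We get $(\Delta^qc_0)(0)=0$ for all $q>2|\beta|$. By Newton's formula $c_0(s)=\sum_q\binom sq(\Delta^qc_0)(0)$ is a polynomial in $s$. It is bounded, and hence constant.

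\step{5}{We pass from $x=0$ to all $x$.}
By Step 4 the function $x^{-1}(S(x)w_1-w_1S(x))$ is analytic for $|x|<2$. It has degree $d+1$ and commutes with $\phi_x$, so Step 4 applies to it in turn. By induction, $x^{-q}\Delta^qc_x(s)$ is analytic at $x=0$ for all $q$ and $s$. Write $c_x(s)=\sum_lc^{(l)}(s)x^l$. Then $\Delta^{l+1}c^{(l)}=0$, so that $c^{(l)}$ is a polynomial in $s$. It is bounded by Cauchy's estimates, and so it is constant. \qed

\pf{Proof of Theorem \ref{gauss}$(a)$ and $(b)$} Let $T$ satisfy \eqref{time} and commute with the system in $(a)$. Then $T$ is multiplication by an analytic function $S(\zeta)$, and $S(\zeta)$ commutes with $\sum_ja_jr_j(\zeta-t_j)w_j$ for every $\zeta\in\D$. Each term of a strictly monotone sequence is at a positive distance from the set of the other terms. Proposition \ref{local} therefore applies with any index $j$ in the place of $1$. So $S(\zeta)$ commutes with $w_j$ near $t_j$, and by analyticity in all of $\D$. This is \eqref{rand}, and Theorem \ref{old} proves $(a)$.

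An operator which commutes with $M_\zeta$ and with the two systems in $(b)$ commutes with the system in $(a)$. This proves $(b)$. \qed

\medskip
Since the proposition is local, it also reduces the hypothesis of \cite[Theorem 8.1]{AL}, where time is continuous. There the delay by $t$ is multiplication by $e^{it\lambda}$ on the Hardy space of the upper half-plane ${\mathbb C}_+$.

\begin{Tm}
Let $g_0,g_1$ be as in Theorem \ref{gauss}. A bounded operator on $\HH({\mathbb C}_+)\otimes{\mathcal H}_k$ which commutes with all the delays and with the system $y(t)=g_1\lozenge u(t-1)-g_0\lozenge u(t)$ commutes with all the $M_{z_j}$.
\end{Tm}

\pf{Proof} Since it commutes with the delays, the operator is multiplication by a bounded operator-valued function $S(\lambda)$ analytic in ${\mathbb C}_+$; see \cite{FS}. The value $S(\lambda)$ commutes with $\sum_ja_jr_j(e^{i\lambda}-t_j)w_j$. Apply Proposition \ref{local} in the local coordinate $\zeta=e^{i\lambda}$ at the point $\lambda=-i\log t_j\in{\mathbb C}_+$, and continue analytically. \qed

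\section{Finitely many noise variables}\label{sec5}

In this section $n$ is finite. We say that a bounded operator $X$ on $\HH(\T^n)$ {\sl preserves zeros at $p\in\D^n$} if, for every $\alpha$, the function $X((w-p)^\alpha)$ vanishes at $p$ to order at least $|\alpha|$. The Taylor polynomial of order $s$ of $Xf$ at $p$ is then a linear function of the Taylor polynomial of order $s$ of $f$ at $p$. This holds first for polynomials $f$, and by continuity for all $f\in\HH(\T^n)$. We write $\varrho(a,b)=|a-b|/|1-\overline ab|$ for $a,b\in\D$.

\begin{La}\label{two}
Let $X$ preserve zeros at two distinct points $p,q\in\D^n$, and assume that $\varrho(p_1,q_1)>\varrho(p_j,q_j)$ for all $j\ge2$. Then $X$ commutes with $w_1$.
\end{La}

\pf{Proof} Let $B_j$ be the involutive automorphism of $\D$ which exchanges $0$ and $p_j$. Composition with $(B_1,\ldots,B_n)$ is a bounded involution, and an operator commutes with $w_1$ if and only if it commutes with $B_1(w_1)$. We may thus assume that $p=0$, $q_1\ne0$, and $|q_1|>|q_j|$ for $j\ge2$.

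Choose $\theta<1$ and a neighborhood $V$ of $q$ in which $0<|w_1|\le\theta$ and $|w_j|\le\theta|w_1|$ for $j\ge2$. In $V$,
\[
\sum_{|\alpha|\ge s}|w^\alpha|^2\le(1-\theta^2)^{-n}|w_1|^{2s}.
\]
Fix $f\in\HH(\T^n)$. The function $X(w_1^sf)$ has norm at most $\|X\|\|f\|$, and vanishes at the origin to order at least $s$. By the Cauchy--Schwarz inequality, the functions
\[
F_s=(w_1/q_1)^{-s}\,X\big((w_1/q_1)^sf\big),\qquad s\in{\mathbb N}_0,
\]
are uniformly bounded in $V$.

Each Taylor coefficient at $q$ of $(w_1/q_1)^{\pm s}$ is a polynomial in $s$. Since $X$ preserves zeros at $q$, each Taylor coefficient of $F_s$ at $q$ is a polynomial in $s$ too. It is bounded, and hence constant. So $F_1=F_0$ near $q$, that is, $X(w_1f)=w_1Xf$. \qed

\medskip
Necessity in Theorem \ref{finite} was proved in Section \ref{sec3}. For sufficiency in $(a)$ and $(c)$ it is enough to show that an operator in the commutant commutes with {\sl some} coordinate $w_j$. Indeed, it then commutes with the symbol obtained by deleting the $j$th term, and induction on $n$ applies to its blocks.

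\pf{Proof of Theorem \ref{finite}$(a)$ and $(b)$} In $(a)$ the operator is multiplication by an analytic function $S(\zeta)$ whose values commute with $\phi_\zeta=\sum_{j\ge1}L_j(\zeta)w_j$. The index $j$ found below depends only on $L_1,\ldots,L_n$. We may therefore assume that $S(\zeta)$ has a fixed degree, and so maps polynomials to polynomials.

Choose a disk $U\subset\D$ in which $L_j=\lambda_j^2$ for $j=1,\ldots,n$, with $\lambda_j$ analytic and without zeros. For $\zeta,\nu\in U$ and $\tau\in{\mathbb C}$ put
\[
q=\Big(\overline{\lambda_j(\nu)}/\lambda_j(\zeta)\Big)_{j=1}^n,\qquad F=S(\zeta)\big((w-\tau q)^\alpha\big).
\]
Suppose first that $\nu=\zeta$ and $|\tau|=1$. In the coordinates $w_j=\tau q_je^{i\theta_j}$, the probability measure $\mu_N$ proportional to $|e^{N\overline\tau\phi_\zeta}|^2dm$ has density proportional to $\exp(2N\sum|L_j(\zeta)|\cos\theta_j)$. Let $G$ be a polynomial which vanishes at $\tau q$ to order exactly $s$. Rescaling $\theta$ by $\sqrt N$ shows that $N^s\int|G|^2d\mu_N$ tends to a Gaussian mean of the squared modulus of a nonzero homogeneous polynomial, which is finite and positive. Hence \eqref{weight} gives
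\begin{equation}\label{jets}
(\partial^\beta F)(\tau q)=0,\qquad|\beta|<|\alpha| .
\end{equation}
The left side is a polynomial in $\tau$, analytic in $\zeta$ and anti-analytic in $\nu$. So \eqref{jets} holds for all $\tau,\zeta,\nu$. Thus $S(\zeta)$ preserves zeros at $\tau q$ for all small $\tau$, including $\tau=0$.

For $i\ne j$ we have $|q_i|=|q_j|$ exactly when the nonconstant function $L_i/L_j$ has the same modulus at $\zeta$ and at $\nu$. Fix $\nu$. There are then an index $j$ and a nonempty open set of points $\zeta$ for which $|q_j|$ is larger than all the other $|q_i|$. By Lemma \ref{two}, $S(\zeta)$ commutes with $w_j$ for these $\zeta$, and hence for all $\zeta\in\D$. This proves $(a)$.

For $(b)$, let $X$ commute with the given forms, and apply $(a)$ to $I\otimes X$ with $L_0=0$ and $L_j=\sum_ib_{ij}\zeta^i$. \qed

\pf{Proof of Theorem \ref{finite}$(c)$} Let $X$ commute with $\phi=\sum_j\psi_j(w_j)$. We proceed in three steps.

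\step{1}{The curve of peak points and its analytic continuation.}
By strong convexity, $w\mapsto w\psi_j'(w)/|\psi_j'(w)|$ is an orientation preserving real analytic diffeomorphism of $\T$. Let $\gamma_j$ be its inverse. It extends analytically to a neighborhood of $\T$, and $\tau\gamma_j'(\tau)/\gamma_j(\tau)>0$ on $\T$. Hence $0<|\gamma_j(\tau)|<1$ when $|\tau|<1$ and $|\tau|$ is close to $1$. Put
\[
P_j(\tau,w)=\tau^{-1}\psi_j(w)+\tau\,\overline{\psi_j(1/\overline w)},\qquad Q_j(\tau,w)=P_j(\tau,w)-P_j(\tau,\gamma_j(\tau)).
\]
These functions are analytic for $\tau$ near $\T$ and $\rho_0<|w|<1/\rho_0$, with some $\rho_0<1$.

For $\tau,w\in\T$ we have $P_j=2\re(\overline\tau\psi_j(w))$. As a function of $w\in\T$ it has just the two critical points $\gamma_j(\pm\tau)$, and $\gamma_j(\tau)$ is its unique maximum and is nondegenerate. The identity $\partial_wP_j(\tau,\gamma_j(\tau))=0$ persists for $\tau$ near $\T$. So $\theta^{-2}Q_j(\tau,\gamma_j(\tau)e^{i\theta})$ is continuous for $\tau$ near $\T$ and $|\theta|\le\pi$, and it is negative for $\tau\in\T$. By compactness there is a $\delta>0$ such that
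\begin{equation}\label{peak}
\re Q_j(\tau,\gamma_j(\tau)e^{i\theta})\le-c\theta^2,\qquad 1-\delta\le|\tau|\le1,\quad|\theta|\le\pi,
\end{equation}
and $\rho_0<|\gamma_j(\tau)|<1$ for $1-\delta\le|\tau|<1$. Write $\gamma=(\gamma_1,\ldots,\gamma_n)$ and ${\mathcal A}=\{\tau:1-\delta<|\tau|<1\}$.

\step{2}{The operator $X$ preserves zeros at $\gamma(\tau)$ for every $\tau\in{\mathcal A}$.}
Let $|\beta|<|\alpha|$ and $D_j=w_j\partial/\partial w_j$. Put
\[
f_\tau=(w-\gamma(\tau))^\alpha,\qquad F_\tau=Xf_\tau,\qquad W=N^{n/2}\exp\Big(N\sum_jQ_j(\tau,w_j)\Big),
\]
and
\[
\Psi_N(\tau)=\int_{\T^n}(W\cdot D^\beta F_\tau)(\rho_1w_1,\ldots,\rho_nw_n)\,dm(w).
\]
By Cauchy's theorem this does not depend on the radii $\rho_j\in(\rho_0,1)$. It is an analytic function of $\tau$ near $\overline{\mathcal A}$.

Let $|\tau|=1$. Integrating by parts and letting $\rho_j\to1$, we obtain
\[
\Psi_N(\tau)=(-1)^{|\beta|}\int_{\T^n}F_\tau\,D^\beta W\,dm .
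\]
On $\T^n$ the function $W$ is a positive multiple of $|e^{N\overline\tau\phi}|^2$. Write $w_j=\gamma_j(\tau)e^{i\theta_j}$. Then $W\le N^{n/2}e^{-cN|\theta|^2}$ by \eqref{peak}. Since $D_jQ_j=O(|\theta_j|)$ and the higher derivatives of $Q_j$ are bounded,
\[
|D^\beta W|\le CN^{|\beta|/2}(1+\sqrt N|\theta|)^{|\beta|}W .
\]
The Cauchy--Schwarz inequality, \eqref{weight} and the bound $|f_\tau|\le|\theta|^{|\alpha|}$ now give, uniformly for $|\tau|=1$,
\[
|\Psi_N(\tau)|\le CN^{|\beta|/2}\Big(\int|f_\tau|^2W\,dm\Big)^{1/2}\le CN^{(|\beta|-|\alpha|)/2}\le CN^{-1/2}.
\]

Now let $1-\delta\le|\tau|<1$, and take $\rho_j=|\gamma_j(\tau)|$. The integration is then over the points $(\gamma_j(\tau)e^{i\theta_j})_j$, which form a compact subset of $\D^n$. By \eqref{peak}, $\Psi_N$ is bounded on the circle $|\tau|=1-\delta$, uniformly in $N$. Hadamard's three circles theorem shows that $\Psi_N\to0$ in ${\mathcal A}$.

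On the other hand, $Q_j(\tau,\gamma_j(\tau)e^{i\theta})=-h_j\theta^2+O(|\theta|^3)$ with $\re h_j>0$. Rescale $\theta$ by $\sqrt N$. By \eqref{peak} and dominated convergence,
\[
\lim_{N\to\infty}\Psi_N(\tau)=(D^\beta F_\tau)(\gamma(\tau))\prod_j(4\pi h_j)^{-1/2}.
\]
Thus $(D^\beta F_\tau)(\gamma(\tau))=0$ for all $|\beta|<|\alpha|$. No coordinate of $\gamma(\tau)$ is zero, and so $F_\tau$ vanishes there to order at least $|\alpha|$.

\step{3}{Two points of the curve satisfy the hypothesis of Lemma \ref{two}, for some coordinate.}
Fix $\tau_0\in{\mathcal A}$, and let $B_j$ be an automorphism of $\D$ which vanishes at $\gamma_j(\tau_0)$. Then $\varrho(\gamma_j(\tau_0),\gamma_j(\tau))=|B_j(\gamma_j(\tau))|$. Suppose that $|B_i\circ\gamma_i|=|B_j\circ\gamma_j|$ on a nonempty open subset of ${\mathcal A}$, where $i\ne j$. The two analytic functions then differ by a unimodular constant factor. Hence $\gamma_i=B\circ\gamma_j$ on $\T$ for some automorphism $B$ of $\D$.

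For $\tau\in\T$ and $w=\gamma_j(\tau)$, both $w\psi_j'(w)$ and
\[
w(\psi_i\circ B)'(w)=\gamma_i(\tau)\psi_i'(\gamma_i(\tau))\,\frac{wB'(w)}{B(w)}
\]
are positive multiples of $\tau$. So $(\psi_i\circ B)'/\psi_j'$ is analytic near $\overline\D$ and positive on $\T$, and is therefore a positive constant. This makes $\psi_i(\D)$ and $\psi_j(\D)$ homothetic, contrary to the hypothesis.

It follows that for $\tau$ outside a nowhere dense subset of ${\mathcal A}$ the $n$ numbers $\varrho(\gamma_j(\tau_0),\gamma_j(\tau))$ are positive and distinct. By Step 2 and Lemma \ref{two}, $X$ commutes with one of the coordinates. \qed

\begin{Rk}\label{example}{\rm
The polynomial $\psi(w)=a(w+\epsilon w^2)+b$, with $a\neq0$ and $0\le\epsilon<1/4$, is strongly convex, since $|w\psi''/\psi'|\le2\epsilon/(1-2\epsilon)<1$ on $\overline\D$. Two such polynomials with different values of $\epsilon$ do not have homothetic ranges. Indeed, an identity $\psi_1\circ B=c\psi_2+c'$ forces the automorphism $B$ to have no finite pole. So $B$ is a rotation, and then $|\psi''(0)/\psi'(0)|=2\epsilon$ is the same for $\psi_1$ and $\psi_2$.}
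\end{Rk}

\section{A single relation of chaos order two}\label{sec6}

We now return to infinitely many variables. The weights of the Kondratiev space supply the distinct values of $\epsilon$ called for in Remark \ref{example}, and a category argument does the rest.

\pf{Proof of Theorem \ref{quad}} Fix $k$, and write $w_0=\zeta$. The Hermite transform of $(\xi_j+2)^2$ is $z_j^2+4z_j+5$. By \eqref{scale} the system in the theorem is multiplication by $\phi_a=\sum_{j\ge0}\psi_j(w_j)$, where
\[
\psi_0(w)=w,\qquad \psi_j(w)=4a_jr_j\Big(w+\frac{r_j}4w^2\Big)+5a_j,\quad j\ge1 .
\]
Note that $\|\phi_a-\phi_{a'}\|_\infty\le10\|a-a'\|_{\ell_1}$.

\step{1}{If $a_1,\ldots,a_n$ are nonzero and $a_j=0$ for $j>n$, then every bounded operator which commutes with $\phi_a$ commutes with $w_0,\ldots,w_n$.}
The numbers $0,r_1/4,\ldots,r_n/4$ are distinct and smaller than $1/4$. By Remark \ref{example}, Theorem \ref{finite}$(c)$ applies to each block of the operator in the variables $w_0,\ldots,w_n$.

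\step{2}{The exceptional sequences form a countable union of closed nowhere dense sets.}
Fix $j\ge0$, $s\in{\mathbb N}$ and two monomials $f,f'$. Let ${\mathcal E}$ be the set of real sequences $a\in\ell_1$ for which some contraction $T$ commutes with $\phi_a$ and satisfies
\begin{equation}\label{bad}
|\langle T(w_jf)-w_jTf,f'\rangle|\ge1/s .
\end{equation}
Let $a^{(i)}\in{\mathcal E}$ converge to $a$. A subsequence of the corresponding contractions converges in the weak operator topology. The limit is a contraction and satisfies \eqref{bad}. It commutes with $\phi_a$, because $\phi_{a^{(i)}}\to\phi_a$ uniformly. So ${\mathcal E}$ is closed. The sequences in Step 1 with $n\ge j$ are dense in $\ell_1$ and lie outside ${\mathcal E}$, so ${\mathcal E}$ is nowhere dense.

There are countably many choices of $k,j,s,f,f'$. By Baire's theorem the sequences which lie in none of the sets ${\mathcal E}$ form a dense $G_\delta$. For such a sequence and for every $k$, commutation with $\phi_a$ implies both \eqref{time} and \eqref{rand}, and Theorem \ref{old} applies. Finally, an operator which commutes with $M_\zeta$ and with Wick multiplication by $g$ commutes with their sum. This gives the last assertion. \qed

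\medskip
This proof does not exhibit a particular sequence $a$. Nor do we know whether the decay and separation assumptions in Proposition \ref{local} can be weakened so as to extend the criterion of Theorem \ref{finite}$(b)$ to infinitely many variables.

\section{Systems with a loss of index}

All our positive results concern operators from $\X_k$ into itself. We conclude by showing that no finite family of relations can replace \eqref{rand} once the output is measured in the next norm of the scale.

\begin{Pn}\label{loss}
Let ${\mathscr G}_1,\ldots,{\mathscr G}_m$ be the transfer functions of finitely many Wick systems on $\X_k$. There is a bounded operator $T:\X_k\to\X_{k+1}$ which commutes with $M_\zeta$ and with these systems, but not with all the $M_{z_j}$.
\end{Pn}

\pf{Proof} In the coordinates \eqref{scale}, the inclusion of $\X_k$ in $\X_{k+1}$ is the dilation of each variable $w_j$ by the factor $(2j)^{-1/2}$. It is given by a product of Poisson kernels, and so is contractive both for the Hilbert norm and for the supremum norm. By Cauchy's formula in the $j$th variable, $\partial/\partial z_j$ is bounded from index $k$ to index $k+1$, again for both norms.

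Let ${\mathcal R}$ be the ring of transfer functions of Wick systems on $\X_{k+1}$. By what we have just seen, it contains the ${\mathscr G}_i$ and the $\partial{\mathscr G}_i/\partial z_j$. It is a ring of power series, and so has no zero divisors. The $m$ homogeneous linear equations
\[
\sum_{j=1}^{m+1}V_j\frac{\partial{\mathscr G}_i}{\partial z_j}=0,\qquad i=1,\ldots,m,
\]
have a nonzero solution in its field of fractions. After clearing denominators they have a nonzero solution $(V_1,\ldots,V_{m+1})$ in ${\mathcal R}$.

Put $T=\sum_jV_j\,\partial/\partial z_j$. This operator is bounded from $\X_k$ to $\X_{k+1}$. It is a derivation which annihilates $\zeta$ and the ${\mathscr G}_i$, and so it commutes with them. But $TM_{z_j}-M_{z_j}T$ is multiplication by $V_j$ for $j\le m+1$, and this is not zero for some $j$. \qed

\end{document}
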